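# Prescribing the Singularities of Monotone Vector Fields on Hadamard Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The singularities of a smooth monotone vector field form a convex set. We ask whether every closed convex set arises in this way. On $N\times\mathbb R^m$, with $N$ a Hadamard manifold of negative curvature and $m\ge1$, this holds if and only if the Busemann functions of $N$ are smooth. It fails on every symmetric Hadamard manifold of rank at least three whose non-Euclidean factor has rank at least two, even if the field is only required to be differentiable. In particular, it holds on the manifold of positive definite $n\times n$ matrices exactly when $n\le2$. We also determine all symmetric Hadamard manifolds on which every convex function is a uniform limit of smooth convex functions.

**Key words.** Busemann function, convex set, Hadamard manifold, monotone vector field, symmetric space.

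## 1. Introduction

Monotone vector fields, see [15], play on a Riemannian manifold the role that monotone operators play in $\mathbb R^n$. Ferreira, Lucambio Pérez and Németh proved in [7, Theorem 6.2] that the singularities of a smooth monotone vector field form a convex set. This paper concerns the converse, which seems not to have been considered:

*Is every nonempty closed convex subset of a Hadamard manifold the singularity set of a smooth monotone vector field?*

A locally Lipschitz field always exists, so the question is whether smoothness of a monotone problem restricts the shape of its solution set. In $\mathbb R^n$ it does not: Azagra and Ferrera [2] write the set as an intersection of half-spaces and obtain a smooth convex function minimized exactly on it. Their argument also applies in constant curvature, where half-spaces are convex, see [7, Corollary 3.1]. It is not available on a general Hadamard manifold.

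For gradient fields the question is related to the smoothing of convex functions. Greene and Wu [10, 11] smoothed functions that are locally strongly convex, and their method was applied to convex sets in pinched negative curvature in [16]. Smith [17] found counterexamples, on certain flat manifolds, when strong convexity is dropped. On Hadamard manifolds, uniform approximation by $C^1$ convex functions was obtained in [1, 3], and Azagra [1, after Corollary 2] expected $C^\infty$ approximation to be possible.

We show that on symmetric spaces the answers depend on the rank. Write a symmetric Hadamard manifold as $N\times\mathbb R^m$, where $N$ has no Euclidean factor and has rank $r$. Our question has a positive answer if $r\le1$. It has a negative answer if $r\ge2$ and $r+m\ge3$, even for differentiable fields that need not be gradients. The case $r=2$, $m=0$ is left open. For uniform approximation of convex functions by smooth convex functions the classification is complete: it is always possible if and only if $r\le1$.

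Section 2 collects the known results that we use. Section 3 describes how rays and lines near the singularity set constrain a monotone field. Section 4 gives a necessary and sufficient condition, for each degree of smoothness, when $N$ is any Hadamard manifold of negative curvature.

Section 5 constructs an explicit obstruction on two spaces of rank two. Section 6 proves the main theorem and writes down a convex set of $3\times3$ matrices that is not the singularity set of any differentiable monotone field.

## 2. Basic Concepts

Throughout, $H$ and $N$ are finite-dimensional Hadamard manifolds, convex sets are nonempty, and convex functions are real-valued. Smooth means $C^\infty$. The facts recalled here without another reference can be found in [4, 6].

For $p,q,q'\in H$ we have
$$\|\exp_p^{-1}q-\exp_p^{-1}q'\|\le d(q,q').\tag{2.1}$$
The distance is convex on $H\times H$. The infimum of a jointly convex function over one of its variables is convex when it is finite. A convex function $u$ has at each $p$ a subgradient $s\in\partial u(p)$, that is, $u(q)\ge u(p)+\langle s,\exp_p^{-1}q\rangle$ for all $q$.

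The *Busemann function* of a unit speed ray $\gamma$ is $b_\gamma(p)=\lim_{t\to\infty}(d(p,\gamma(t))-t)$. It is convex and of class $C^2$, see [12]. Two rays are *asymptotic* if they stay at bounded distance from each other, and then their Busemann functions differ by a constant. The unit vector $-\operatorname{grad}b_\gamma(p)$ is the initial velocity of the unique ray from $p$ asymptotic to $\gamma$.

We call a $C^1$ function $v$ *strongly convex near $p$* if there is $c>0$ such that
$$(v\circ\gamma)'(\tau)-(v\circ\gamma)'(0)\ge c\tau$$
for all unit speed geodesic segments $\gamma:[0,\tau]\to H$ in some neighbourhood of $p$.

**THEOREM 2.1.** *Let $v$ be strongly convex near each point of an open set $U\subset H$, and let $\varepsilon>0$. Then there is a smooth function $\tilde v$ on $U$, with positive definite Hessian, such that $|\tilde v-v|\le\varepsilon$ on $U$.*

*Proof.* See [10, 11]. □

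**THEOREM 2.2.** *Let $1\le k\le\infty$. Suppose that for every convex function $f$ on $H$, every compact $B\subset H$ and every $\varepsilon>0$ there is a $C^k$ convex function $g$ with $g\le f$ on $H$ and $g\ge f-\varepsilon$ on $B$. Then every convex function on $H$ is a uniform limit of $C^k$ convex functions.*

*Proof.* See [1, Theorem 2]. □

We also use the *smooth maximum* $\max_\varepsilon$ of [1, Lemma 1]. It is a smooth convex function on $\mathbb R^2$, nondecreasing in each variable. It lies between $\max$ and $\max+\varepsilon/2$, and equals $\max$ when its arguments differ by at least $\varepsilon$. Finally, $\chi$ denotes a smooth convex function on $\mathbb R$ that vanishes on $(-\infty,0]$ and is positive on $(0,\infty)$.

## 3. Monotone Vector Fields and Their Singularity Sets

A vector field $X$ on $H$ is *monotone* if $t\mapsto\langle X(\gamma(t)),\gamma'(t)\rangle$ is nondecreasing for every geodesic $\gamma$. Gradients of differentiable convex functions are monotone. Wherever a monotone field $X$ is differentiable, it satisfies $\langle\nabla_wX,w\rangle\ge0$. We write $S(X)=\{p:X(p)=0\}$.

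The next proposition is essentially known. Its second part is the argument of [2].

**PROPOSITION 3.1.** *Let $C\subset H$ be closed and convex, and let $1\le k\le\infty$.*

(i) *$C=S(X)$ for a locally Lipschitz monotone field $X$.*

(ii) *Suppose that for each $p\notin C$ there is a $C^{k+1}$ convex function $f$ with $f\le0$ on $C$ and $f(p)>0$. Then $C=S(\operatorname{grad}F)$ for a $C^{k+1}$ convex function $F$.*

*Proof.* (i) The convex function $\frac12d^2(\cdot,C)$ has gradient $-\exp_p^{-1}\Pi_C(p)$, and the projection $\Pi_C$ is nonexpansive.

(ii) Choose countably many such functions $f_j$ for which the sets $\{f_j>0\}$ cover $H\setminus C$. If $\varepsilon_j>0$ decrease fast enough, then $F=\sum_j\varepsilon_j\,\chi\circ f_j$ is of class $C^{k+1}$. It is convex, nonnegative, and zero exactly on $C$. Its critical points are its minimizers. □

For compact $C$ the hypothesis of (ii) always holds with $k=\infty$. Indeed, apply Theorem 2.1 to $d^2(\cdot,C)+\varepsilon d^2(\cdot,o)$, with $o\in C$ and $\varepsilon$ small, and subtract a constant. Any obstruction must therefore come from infinity.

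**LEMMA 3.1.** *Let $X$ be monotone, with $S(X)\neq\emptyset$.*

(i) *If the ray $t\mapsto\exp_p tw$, $t\ge0$, stays at bounded distance from $S(X)$, then $\langle X(p),w\rangle\le0$.*

(ii) *If $q$ is interior to $S(X)$ and $p\notin S(X)$, then $\langle X(p),\exp_p^{-1}q\rangle<0$.*

*Proof.* Monotonicity gives $\langle X(p),\exp_p^{-1}q\rangle\le0$ for all $q\in S(X)$. In (i), choose $q_t\in S(X)$ at bounded distance from $\exp_ptw$. Then $t^{-1}\exp_p^{-1}q_t\to w$ by (2.1). In (ii), the nonzero linear form $\langle X(p),\cdot\rangle$ is nonpositive on a neighbourhood of $\exp_p^{-1}q$, so it is negative at that vector. □

**LEMMA 3.2.** *Let $X$ be continuous and monotone, and let $\gamma:\mathbb R\to H$ be a unit speed geodesic that stays at bounded distance from $S(X)\ne\emptyset$. Then $\operatorname{Hess}b_\gamma(X,X)=0$ at $p=\gamma(0)$.*

*Proof.* Let $\bar\gamma(t)=\gamma(-t)$ and $B=b_\gamma+b_{\bar\gamma}$. Rays asymptotic to $\gamma$ or to $\bar\gamma$ stay at bounded distance from $S(X)$. By Lemma 3.1(i), $\langle X,\operatorname{grad}B\rangle\ge0$ on $H$.

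Evaluate this inequality at $\exp_p(-tX(p))$, divide by $t$ and let $t\downarrow0$. Since $\operatorname{grad}B(p)=0$, we obtain $\operatorname{Hess}B(X,X)\le0$ at $p$. Both summands of $B$ are convex, and the result follows. □

## 4. Manifolds with a Factor of Negative Curvature

In this section $N$ has dimension at least two and negative sectional curvature. No curvature bounds are assumed.

### 4.1. AVERAGED MOREAU ENVELOPES

Let $u$ be convex and $L$-Lipschitz on $N$. Put $D=\frac12d^2$, a smooth convex function on $N\times N$. For $\lambda>0$ let
$$u_\lambda(p)=\min_q\{u(q)+D(p,q)/\lambda\},$$
and let $J_\lambda p$ be the minimizer.

We use the following standard properties, see [3, 4, 8]. The map $J_\lambda$ is nonexpansive, $J_\lambda p$ is continuous in $\lambda$, and
$$\lambda^{-1}\exp^{-1}_{J_\lambda p}p\in\partial u(J_\lambda p),\qquad d(p,J_\lambda p)\le\lambda L.\tag{4.1}$$
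The function $u_\lambda$ is convex and $C^1$, it satisfies $u-\lambda L^2/2\le u_\lambda\le u$, and
$$G_\lambda(p):=\operatorname{grad}u_\lambda(p)=-\frac{\exp_p^{-1}J_\lambda p}{\lambda},\qquad \frac{\partial u_\lambda(p)}{\partial\lambda}=-\frac{D(p,J_\lambda p)}{\lambda^2}.\tag{4.2}$$

For $\delta>0$ define
$$v=\frac1\delta\int_0^\infty u_\lambda\, e^{-\lambda/\delta}\,d\lambda,\qquad Z=\{p\in N: G_\lambda(p)\text{ does not depend on }\lambda\}.$$
Then $v$ is convex and $C^1$, we have $u-\delta L^2/2\le v\le u$, and $Z$ is closed.

**LEMMA 4.1.** *The function $v$ is strongly convex near every point outside $Z$.*

*Proof.* Suppose that $v$ is not strongly convex near $p$. Then there are unit speed segments $\gamma_j:[0,\tau_j]\to N$, shrinking to $p$, for which the nonnegative functions
$$A_j(\lambda)=\frac{(u_\lambda\circ\gamma_j)'(\tau_j)-(u_\lambda\circ\gamma_j)'(0)}{\tau_j}$$
satisfy $\int_0^\infty A_j(\lambda)e^{-\lambda/\delta}d\lambda\to0$. After passing to a subsequence, $\gamma_j'(0)$ tends to a unit vector $w\in T_pN$, and $A_j(\lambda)\to0$ for almost every $\lambda$.

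For each $\lambda$, let $\sigma_j:[0,\tau_j]\to N$ be the geodesic from $J_\lambda\gamma_j(0)$ to $J_\lambda\gamma_j(\tau_j)$. Its speed is at most one. The convex function $\psi_{j,\lambda}=D(\gamma_j,\sigma_j)$ has derivative
$$\psi_{j,\lambda}'=-\langle\exp^{-1}_{\gamma_j}\sigma_j,\gamma_j'\rangle-\langle\exp^{-1}_{\sigma_j}\gamma_j,\sigma_j'\rangle .$$
By (4.1) and convexity of the distance, $|\psi'_{j,\lambda}|\le2\lambda L$. Using (4.1) and (4.2) at the two endpoints, together with the monotonicity of $\partial u$, we get
$$0\le\frac{\psi_{j,\lambda}'(\tau_j)-\psi_{j,\lambda}'(0)}{\tau_j}\le\lambda A_j(\lambda).\tag{4.3}$$

Fix $\lambda$ with $A_j(\lambda)\to0$, and let $w'$ be any cluster point of $\sigma_j'(0)$. By (4.3), the Hessian of $D$ at $(p,J_\lambda p)$ vanishes on $(w,w')$. Let $c:[0,1]\to N$ be the possibly constant geodesic from $p$ to $J_\lambda p$, and let $E$ be the Jacobi field along $c$ with end values $w$ and $w'$. The second variation formula gives
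$$\int_0^1\big(\|E'\|^2-\langle R(E,c')c',E\rangle\big)\,dt=0.$$
As the curvature is negative, $E$ is parallel and $c'$ is a multiple of $E$. Hence $G_\lambda(p)$ is a multiple of $w$, and $dD(w,w')=\langle E,c'\rangle|_0^1=0$. The last equality holds for every cluster point $w'$, so
$$\frac{\psi_{j,\lambda}(\tau_j)-\psi_{j,\lambda}(0)}{\tau_j}\to0.$$

Now take $0<\lambda_1<\lambda_2$ and form the difference quotients of the $C^1$ function $u_{\lambda_1}-u_{\lambda_2}$ along $\gamma_j$. By (4.2) and dominated convergence,
$$\langle G_{\lambda_1}(p)-G_{\lambda_2}(p),w\rangle=\lim_{j}\int_{\lambda_1}^{\lambda_2}\frac{\psi_{j,\lambda}(\tau_j)-\psi_{j,\lambda}(0)}{\lambda^2\tau_j}\,d\lambda=0.$$
By continuity, $G_\lambda(p)$ is a multiple of $w$ for all $\lambda$. Therefore $p\in Z$. □

**LEMMA 4.2.** *If $Z\ne\emptyset$, there is a function $\ell=ab+c$, where $b$ is a Busemann function, $a\ge0$ and $c\in\mathbb R$, such that $\ell\le u$ on $N$ and $\ell=u$ on $Z$.*

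*Proof.* Let $p\in Z$ and $a=\|G_\lambda(p)\|$. If $a=0$, then $p$ minimizes $u$, and we let $\ell_p$ be the constant $u(p)$.

If $a>0$, let $\gamma$ be the ray from $p$ with velocity $-G_\lambda(p)/a$. Then $J_\lambda p=\gamma(a\lambda)$, and (4.1) gives $-a\gamma'(t)\in\partial u(\gamma(t))$ for all $t>0$. In particular $u(\gamma(t))=u(p)-at$. For $q\in N$ put $d_t=d(q,\gamma(t))$. By (2.1) at the point $\gamma(t)$,
$$-\langle\gamma'(t),\exp^{-1}_{\gamma(t)}q\rangle\ge\frac{t^2+d_t^2-d^2(p,q)}{2t}\ge d_t-\frac{d^2(p,q)}{2t}.$$
Insert this in the subgradient inequality and let $t\to\infty$. We obtain $u\ge\ell_p:=u(p)+ab_\gamma$.

It remains to show that $\ell_p$ does not depend on $p$. Take $\bar p\in Z$, with associated $\bar a$ and $\bar\gamma$. If $\bar a>0$, then
$$\ell_p(\bar\gamma(t))\le u(\bar p)-\bar at\qquad(t\ge0),\tag{4.4}$$
so $a\ge\bar a$, because $\ell_p$ is $a$-Lipschitz. By symmetry, $a=\bar a$ in all cases.

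If $a=0$, both functions equal $\min u$. If $a>0$, the convex nondecreasing function $b_\gamma(\bar\gamma(t))+t$ is bounded above by (4.4), hence constant. Thus $\bar\gamma'(0)=-\operatorname{grad}b_\gamma(\bar p)$, the two rays are asymptotic, and $\ell_p-\ell_{\bar p}$ is constant. This difference is nonnegative at $p$ and nonpositive at $\bar p$, so it is zero. □

### 4.2. A CRITERION

**THEOREM 4.1.** *Let $N$ be a Hadamard manifold of negative curvature, $m\ge1$ and $1\le k\le\infty$. The following statements are equivalent.*

(a) *Every closed convex subset of $N\times\mathbb R^m$ is the singularity set of a monotone field of class $C^k$.*

(b) *Every Busemann function of $N$ is of class $C^{k+1}$.*

(c) *Every convex function on $N\times\mathbb R^m$ is a uniform limit of $C^{k+1}$ convex functions.*

*When they hold, the field in* (a) *can be taken to be a gradient. The implications* (b)⇒(c)⇒(a) *also hold for $m=0$.*

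*Proof.* (a)⇒(b). Let $b$ be a Busemann function, and let $X$ be a $C^k$ monotone field with $S(X)=\{(p,z):z_1\ge b(p)\}$. At a point $(p,z)\notin S(X)$ write $X=(Y,\zeta)$.

The function $b-z_1$ does not increase along the rays with velocity $(w,e_1)$, $\|w\|=1$, nor along the ray with velocity $(-\operatorname{grad}b,-e_1)$. These rays therefore stay at bounded distance from $S(X)$, and Lemma 3.1(i) gives
$$\|Y\|\le-\zeta_1\le\langle Y,\operatorname{grad}b\rangle .$$
Hence $Y=-\zeta_1\operatorname{grad}b$. Lemma 3.1(ii), with $q=(p,z+te_1)$ and $t$ large, gives $\zeta_1<0$. So $\operatorname{grad}b=-Y/\zeta_1$ is of class $C^k$.

(b)⇒(c). First let $u$ be convex and Lipschitz on $N$, and let $\varepsilon>0$. Choose $\delta$ so that $u-\varepsilon\le v\le u$. By Lemma 4.1 and Theorem 2.1 there is a smooth function $\tilde v$ on $N\setminus Z$, with positive definite Hessian, such that $|\tilde v-v|\le\varepsilon$. If $Z=\emptyset$, this approximates $u$.

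Otherwise take $\ell$ from Lemma 4.2 and set $\tilde u=\max_\varepsilon(\tilde v,\ell+3\varepsilon)$ on $N\setminus Z$. The open set $\{u<\ell+\varepsilon\}$ contains $Z$. At its points outside $Z$ we have $\tilde v<\ell+2\varepsilon$, and so $\tilde u=\ell+3\varepsilon$. Thus $\tilde u$ extends to a $C^{k+1}$ function on $N$ with positive semidefinite Hessian, and $|\tilde u-u|\le4\varepsilon$.

Now let $f$ be convex on $N\times\mathbb R^m$, and let $(s,e)\in\partial f(p_0,z_0)$. The function
$$u(p)=\inf_{(q,z)}\{f(q,z)-\langle e,z\rangle+\|s\|\,d(p,q)\}$$
is finite by the subgradient inequality, and it is convex and Lipschitz. Moreover $u(p)+\langle e,z\rangle\le f(p,z)$, with equality at $(p_0,z_0)$.

Approximating $u$ as above, we obtain a $C^{k+1}$ convex function that is at most $f-\varepsilon$ everywhere and exceeds $f-2\varepsilon$ near $(p_0,z_0)$. A compact set $B$ is covered by finitely many such neighbourhoods. An iterated smooth maximum of the corresponding functions, with a small enough parameter, is at most $f$ everywhere and at least $f-2\varepsilon$ on $B$. Theorem 2.2 gives (c).

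(c)⇒(a). Given a closed convex set $C$, approximate $d(\cdot,C)$ from below and use Proposition 3.1(ii). This produces a gradient field. □

Since Busemann functions are $C^2$, the three statements always hold for $k=1$.

**EXAMPLE 4.1.** The proof of (a)⇒(b) works on every Hadamard manifold $N$, and Busemann functions need not be $C^3$, see [5]. For an example of that kind, give $N=\mathbb R^2$ the nonpositively curved metric $ds^2+(1+s^4)dt^2$, and let
$$b=t+\int_0^{|s|}\frac{\sigma^2}{\sqrt{1+\sigma^4}}\,d\sigma .$$
As $\|\operatorname{grad}b\|=1$, the integral curves of $-\operatorname{grad}b$ are geodesics. Along them $|s|$ does not increase and $b$ decreases at unit rate, so they are mutually asymptotic. Thus $b$ is a Busemann function, and it is not $C^3$. Its epigraph is therefore not the singularity set of a $C^2$ monotone field.

## 5. An Obstruction in Higher Rank

The Busemann functions of a symmetric space are smooth. Nevertheless, a different obstruction appears in higher rank, and it rules out even differentiable fields.

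### 5.1. TWO MODEL SPACES

Let $M_0=\mathbb H^2\times\mathbb H^2$, with upper half-plane coordinates $(x_1,y_1)$ and $(x_2,y_2)$. Let $M_1=SL(3,\mathbb R)/SO(3)$ be the manifold of positive definite $3\times3$ matrices of determinant one, with the metric $\frac12\operatorname{tr}\big((P^{-1}dP)^2\big)$. Global coordinates on $M_1$ are given by
$$P=U\operatorname{diag}(d_1,d_2,d_3)\,U^{\mathsf T},\quad U=\begin{pmatrix}1&x_1&x_3\\0&1&x_2\\0&0&1\end{pmatrix},\quad y_1=\sqrt{\frac{d_1}{d_2}},\quad y_2=\sqrt{\frac{d_2}{d_3}}.\tag{5.1}$$

We treat $M_\theta$, $\theta\in\{0,1\}$, simultaneously. Put $s_i=\log y_i$ and $h_i=dx_i/y_i$ for $i=1,2$. Put $h_3=0$ on $M_0$ and $h_3=(dx_3-x_1dx_2)/(y_1y_2)$ on $M_1$. The two metrics are
$$ds_1^2+ds_2^2+h_1^2+h_2^2\qquad\text{and}\qquad\tfrac43(ds_1^2+ds_1ds_2+ds_2^2)+h_1^2+h_2^2+h_3^2.\tag{5.2}$$

Along a geodesic we also write $h_i$ for the value of $h_i$ on the velocity. The Euler–Lagrange equations of (5.2) give
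$$\begin{aligned}\ddot x_1&=2\dot x_1\dot s_1-y_1h_2h_3,&\qquad\ddot s_1&=-h_1^2+\tfrac\theta2(h_2^2-h_3^2),\\ \ddot x_2&=2\dot x_2\dot s_2+y_2h_1h_3,&\ddot s_2&=-h_2^2+\tfrac\theta2(h_1^2-h_3^2).\end{aligned}\tag{5.3}$$
Curves on which all $x_j$ are constant and $s_1,s_2$ are affine are geodesics. Let $\beta=-s_1$ on $M_0$ and $\beta=-\frac23(2s_1+s_2)$ on $M_1$. By (5.3), in both cases
$$\ddot\beta=h_1^2+h_3^2.\tag{5.4}$$

Write $x=(x_1,x_2)$, with Euclidean norm $|x|$, and define
$$\rho=x_2-\tfrac1{10}|x|,\qquad T=\rho^2+y_1^2+y_2^2,\qquad u=\log T-\tfrac74s_2+4\beta.\tag{5.5}$$
The zero set of $\rho$ in the $x$-plane consists of two half-lines with linearly independent directions. We show that $u$ is convex in spite of this corner, and then that the corner cannot be removed.

### 5.2. CONVEXITY

**PROPOSITION 5.1.** *The function $u$ is convex and Lipschitz on $M_\theta$.*

*Proof.* The function $\rho^2$ is positively homogeneous of degree two and smooth for $x\ne0$, so $u$ is $C^1$. Consider a geodesic at a time when $x\ne0$. Put $\rho_i=\partial\rho/\partial x_i$, let $\rho_{xx}$ be the Euclidean Hessian of $\rho$, and set
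$$w_i=2y_i\dot s_i+\rho\rho_ih_i\qquad(i=1,2).$$
Since $\dot\rho=\rho_1y_1h_1+\rho_2y_2h_2$, equations (5.3) give
$$\dot T=\rho\dot\rho+y_1w_1+y_2w_2,$$
$$\ddot T=2\dot\rho^2+w_1^2+w_2^2+2\rho\,\rho_{xx}(\dot x,\dot x)-2|\dot x|^2-\rho^2(\rho_1^2h_1^2+\rho_2^2h_2^2)+\mathcal R,$$
where
$$\mathcal R=\theta y_1^2(h_2^2-h_3^2)+\theta y_2^2(h_1^2-h_3^2)+2\rho(\rho_2y_2h_1-\rho_1y_1h_2)h_3 .$$
By the Cauchy–Schwarz inequality, $\dot T^2\le T(\dot\rho^2+w_1^2+w_2^2)$. Therefore
$$T(\log T)''\ge\dot\rho^2+2\rho\,\rho_{xx}(\dot x,\dot x)-2|\dot x|^2-\rho^2(\rho_1^2h_1^2+\rho_2^2h_2^2)+\mathcal R.\tag{5.6}$$

We have $|\rho_1|\le0.1$, $0.9\le\rho_2\le1.1$, $\rho\le|x|$, and $-I/(10|x|)\le\rho_{xx}\le0$. Hence
$$\dot\rho^2\ge0.81\,\dot x_2^2-0.11\,|\dot x|^2,\qquad2\rho\,\rho_{xx}(\dot x,\dot x)\ge-0.2\,|\dot x|^2 .$$
Since $\dot x_i=y_ih_i$, the terms on the right of (5.6) other than $\mathcal R$ add up to at least
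$$-(2.31\,y_1^2+0.01\,\rho^2)h_1^2-(1.5\,y_2^2+1.21\,\rho^2)h_2^2\ \ge\ -T(2.31\,h_1^2+1.5\,h_2^2).$$
Since $2|\rho|y_i\le T$,
$$\mathcal R\ge-T\big(h_3^2+1.1\,|h_1h_3|+0.1\,|h_2h_3|\big)\ge-T(0.55\,h_1^2+0.05\,h_2^2+1.6\,h_3^2).$$
It follows that
$$(\log T)''\ge-3h_1^2-\tfrac74h_2^2-2h_3^2.$$
By (5.3), $-\frac74\ddot s_2\ge\frac74h_2^2-\frac78h_1^2$. Together with (5.4), this gives $\ddot u\ge\frac18h_1^2+2h_3^2\ge0$.

Geodesics are real analytic. If $x$ does not vanish identically on a geodesic, its zeros are isolated, and so the $C^1$ function $u$ is convex along that geodesic. Every geodesic is a limit of such geodesics, so $u$ is convex.

Finally, $|\dot T|\le T\sum_{i=1}^2(1.1\,|h_i|+2|\dot s_i|)$. By (5.2), $u$ has bounded gradient. □

### 5.3. NONEXISTENCE OF DIFFERENTIABLE FIELDS

Let $z$ be the coordinate on the last factor of $M_\theta\times\mathbb R$, and let $g$ be the product metric.

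**THEOREM 5.1.** *Let $c\ge0$. No differentiable monotone vector field $X$ on $M_\theta\times\mathbb R$ satisfies*
$$\{z\ge u+c\}\subset S(X)\subset\{z\ge u-c\}.\tag{5.7}$$

*Proof.* Suppose that $X$ is such a field, and let $X^j=dx_j(X)$.

*Step 1: all $X^j$ vanish on $\{\rho=0\}$.* On this set, adding $t$ to both $s_1$ and $s_2$ adds $\kappa t$ to $u$, where $\kappa=-15/4$ on $M_0$ and $\kappa=-31/4$ on $M_1$. Consider on $M_\theta\times\mathbb R$ the field
$$V=\partial_{s_1}+\partial_{s_2}+\kappa\,\partial_z .$$
It has constant length, and its integral curves are geodesics. By (5.2), the Lie derivative of the metric is
$$\mathcal L_Vg=-2(h_1^2+h_2^2+2h_3^2).$$
So the forward flow of $V$ is nonexpansive, and its integral curves are mutually asymptotic. Their Busemann function $b$ therefore satisfies
$$\operatorname{grad}b=-\frac{V}{\|V\|},\qquad\operatorname{Hess}b=\frac{h_1^2+h_2^2+2h_3^2}{\|V\|}.$$

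Along an integral curve of $V$ in $\{\rho=0\}$ the function $z-u$ is constant. By (5.7), the whole curve stays at bounded distance from $S(X)$. Lemma 3.2 gives $h_1(X)=h_2(X)=h_3(X)=0$ on $\{\rho=0\}$, as claimed.

*Step 2: $ds_2(X)\le0$ on $\{x=0\}$.* Fix a point with $x_1=x_2=0$. By Step 1, each $X^j$ vanishes along two half-lines issuing from it, whose directions span the $x$-plane. Since $X^j$ is differentiable, $\partial X^j/\partial x_2=0$ at this point.

The metric has no cross terms between the $x_j$ and $(s_1,s_2,z)$, and
$$g(\partial_{x_2},\partial_{x_2})=y_2^{-2}+\theta x_1^2(y_1y_2)^{-2}.$$
Hence, at this point,
$$0\le2\langle\nabla_{\partial_{x_2}}X,\partial_{x_2}\rangle=X\big(g(\partial_{x_2},\partial_{x_2})\big)+2\sum_jg(\partial_{x_j},\partial_{x_2})\frac{\partial X^j}{\partial x_2}=-2y_2^{-2}\,ds_2(X).$$

*Step 3: the contradiction.* By (5.2), $\operatorname{grad}s_2=\partial_{s_2}-\frac\theta2\partial_{s_1}$. This is the velocity of the geodesic $\sigma$ given by
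$$x_j=0,\qquad s_1=-\theta t/2,\qquad s_2=t,\qquad z=z_0 .$$
Choose $z_0$ so large that $\sigma(0)$ is interior to $S(X)$. Along $\sigma$ we have $\beta=0$ and $T\ge e^{2t}$, so $u\ge t/4$. By (5.7), $\sigma(t)\notin S(X)$ for large $t$. For such $t$, Lemma 3.1(ii) gives
$$ds_2(X(\sigma(t)))=\langle X(\sigma(t)),\sigma'(t)\rangle>0,$$
contrary to Step 2. □

**COROLLARY 5.1.** *There is no twice differentiable convex function $f$ on $M_\theta$ for which $f-u$ is bounded.*

*Proof.* Otherwise the gradient of $\chi(f-z)$ would contradict Theorem 5.1. □

**REMARK 5.1.** These results remain true if the metrics of the factors $\mathbb H^2$, $M_1$ and $\mathbb R$ are multiplied by positive constants. Indeed, this does not change the geodesics. Monotonicity, differentiability and the singularities of $X$ depend only on the geodesics and on the 1-form $\langle X,\cdot\rangle$.

## 6. Symmetric Hadamard Manifolds

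### 6.1. THE MAIN RESULT

A symmetric Hadamard manifold has the form $H=N\times\mathbb R^m$, where $N$ is a point or a symmetric space of noncompact type, see [13]. Let $r$ be the rank of $N$, with $r=0$ for a point. The following lemma is a standard consequence of the structure theory.

**LEMMA 6.1.** *If $r\ge2$, then $N$ contains a complete totally geodesic submanifold isometric, up to scaling of the factors, to $M_\theta\times\mathbb R^{r-2}$ for some $\theta\in\{0,1\}$.*

*Proof.* Let $\mathfrak g=\mathfrak k\oplus\mathfrak p$ be the Cartan decomposition, with involution $\vartheta$, and let $\mathfrak a\subset\mathfrak p$ be maximal abelian. The restricted roots in a plane spanned by two independent roots form a system that is reducible or of type $A_2$, $B_2$, $BC_2$ or $G_2$. Keep only the longest roots of each irreducible component. They form a system of type $A_1\times A_1$ or $A_2$, and their integer span contains no other roots. Let $\alpha_1,\alpha_2$ be a base of this system.

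Choose $e_i\in\mathfrak g_{\alpha_i}$ so that $[e_i,-\vartheta e_i]$ is the coroot of $\alpha_i$, see [14, Proposition 6.52]. By the choice of the roots, the vectors $e_i$ and $-\vartheta e_i$ satisfy Serre's relations. They therefore generate a subalgebra $\mathfrak s$ isomorphic to $\mathfrak{sl}(2,\mathbb R)\oplus\mathfrak{sl}(2,\mathbb R)$ or to $\mathfrak{sl}(3,\mathbb R)$, on which $\vartheta$ is a Cartan involution.

The space $\mathfrak a_0=\ker\alpha_1\cap\ker\alpha_2$ has dimension $r-2$, commutes with $\mathfrak s$ and is orthogonal to it. The exponential of the Lie triple system $(\mathfrak s\cap\mathfrak p)\oplus\mathfrak a_0$ is the required submanifold. □

**THEOREM 6.1.** *Let $H=N\times\mathbb R^m$ be a symmetric Hadamard manifold, where $N$ has no Euclidean factor and has rank $r$.*

(i) *If $r\le1$, every closed convex subset of $H$ is the singularity set of a smooth monotone gradient field, and every convex function on $H$ is a uniform limit of smooth convex functions.*

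(ii) *If $r\ge2$, there is a Lipschitz convex function on $H$ whose difference from every twice differentiable convex function is unbounded.*

(iii) *If $r\ge2$ and $r+m\ge3$, there is a closed convex subset of $H$, with nonempty interior, that is not the singularity set of any differentiable monotone vector field.*

*Proof.* (i) For $r=0$ see [1, 2]. If $r=1$, then $N$ has negative curvature. Its Busemann functions are smooth, being affine functions of the abelian coordinate in an Iwasawa decomposition. Apply Theorem 4.1 with $k=\infty$.

(ii) By Lemma 6.1 and Remark 5.1, we may regard $M_\theta$ as a totally geodesic submanifold of $H$. Let $L$ be a Lipschitz constant of the function $u$ in (5.5). Then
$$p\mapsto\inf_{q\in M_\theta}\{u(q)+L\,d(p,q)\}$$
is a Lipschitz convex extension of $u$ to $H$. If a twice differentiable convex function differed from it by a bounded amount, restriction to $M_\theta$ would contradict Corollary 5.1.

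(iii) Now $H$ contains a complete totally geodesic submanifold $Q=M_\theta\times\mathbb R$, up to scaling. Let $C_0=\{z\ge u\}\subset Q$, and let
$$C=\{p\in H:d(p,C_0)\le1\}.$$
The set $C$ is closed and convex, and contains $C_0$ in its interior.

Suppose that $C=S(X)$ for a differentiable monotone field $X$. Since $Q$ is totally geodesic, the tangential component $X^\top$ of $X$ is a differentiable monotone field on $Q$. It vanishes on $C\cap Q$. It vanishes nowhere else, by Lemma 3.1(ii) applied with $q\in C_0$. As $u$ is Lipschitz,
$$\{z\ge u\}\subset C\cap Q\subset\{z\ge u-c\}$$
for some $c$. This contradicts Theorem 5.1. □

### 6.2. EXAMPLE

Let $\mathcal P_n$ be the manifold of real positive definite $n\times n$ matrices, with the affine invariant metric $\operatorname{tr}\big((P^{-1}dP)^2\big)$. Here $r=n-1$ and $m=1$, so Theorem 6.1 decides every case.

**COROLLARY 6.1.** *Every closed convex subset of $\mathcal P_n$ is the singularity set of a smooth monotone vector field if and only if $n\le2$.*

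For $n=3$ a counterexample can be written down. Factor $P\in\mathcal P_3$ as in (5.1), and use $z=\frac43\log\det P$ as the coordinate on the Euclidean factor. Then $4\beta=z-4\log d_1$, and the epigraph of $u$ becomes
$$C=\left\{P\in\mathcal P_3:\ \Big(x_2-\tfrac1{10}\sqrt{x_1^2+x_2^2}\Big)^2+\frac{d_1}{d_2}+\frac{d_2}{d_3}\le d_1^4\Big(\frac{d_2}{d_3}\Big)^{7/8}\right\}.$$
This set is convex by Proposition 5.1, and it is the singularity set of a locally Lipschitz monotone field by Proposition 3.1. By Theorem 5.1, it is not the singularity set of a differentiable one.

## 7. Final Remarks

On the manifolds of Theorem 6.1(iii), differentiable monotone problems have strictly fewer solution sets than locally Lipschitz ones. By Theorem 5.1, moving the boundary of the set in Section 6.2 by a bounded amount in the $z$-direction does not remove the obstruction.

The function (5.5) has a Euclidean analogue in Fitzpatrick's representation of monotone operators [9]. There a convex function lies above an indefinite quadratic form and touches it along a Lipschitz graph. Here $u$ lies above the nonconvex function obtained by deleting $\rho^2$ from $T$, and touches it along $\{\rho=0\}$. Lemma 3.2 makes every admissible field tangent to the flats in this contact set, so that the field inherits the corner.

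We have not decided whether every closed convex set is the singularity set of a smooth monotone field when $r=2$ and $m=0$, for instance in $\mathbb H^2\times\mathbb H^2$ itself. Our counterexample is an epigraph and needs one additional flat direction.
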